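\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Diffusion and reaction in digitized movies]{Separating Diffusion from Reaction in Digitized Movies: Finite-Time Inference for Planar Activator-Inhibitor Models}
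\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One component of a stochastic reaction-diffusion system on the two-dimensional torus is recorded for a finite time with finitely many grey values and without measurement noise. The driving noise is additive and Gaussian, with a known spatial smoothness index $\gamma>0$. For a class of reaction terms which includes the FitzHugh--Nagumo model with hidden inhibitor, we classify the laws of such movies. Models with the same diffusivity give equivalent laws, whatever their reaction terms, noise intensities and grey scales, although the laws of the underlying fields can be singular. Models with different diffusivities give singular laws on the event that a front is visible. For $0<\gamma<1/2$, pixel size $\delta$ and frame interval $\delta^2$, the optimal rate for estimating the diffusivity on this event is $\delta^{2-\gamma}$. It is attained without knowledge of the reaction, the noise intensity or the grey scale.
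\end{abstract}

\maketitle

\section{Introduction}

This paper determines which parameters of a planar stochastic reaction-diffusion system can be identified in finite time from a movie with finitely many grey values. The question comes from cell biology. Pasemann, Flemming, Alonso, Beta and Stannat \cite{PFABS21} estimate the diffusivity of signaling components in {\it Dictyostelium discoideum} by fitting a stochastic partial differential equation (SPDE)
\begin{align}\label{eq:SPDE}
	\dd X_t=\big(\theta\Delta X_t+F(X)_t\big)\dd t+\sigma B\dd W_t
\end{align}
to fluorescence recordings. Here $B$ acts as $(-\Delta)^{-\gamma}$, and $F$ contains bistable kinetics and the effect of an unobserved inhibitor.

These authors single out the separation of diffusion from reaction as a central difficulty. The plane is a delicate case. Even a linear reaction term changes the law of $X$ to a singular one \cite{HR95}, so $F$ cannot be removed by Girsanov's theorem. There is also a gap between theory and data. The theory assumes that concentrations are observed as real numbers. The recordings are 8-bit images, whose grey scale depends on the expression level of a reporter protein and on the illumination.

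We make the digitization part of the model. For unknown smooth thresholds $c_1<\dots<c_m$, which may vary in space and time, we observe
\begin{align}\label{eq:Movie}
	Y(t,x)=\#\{i: X(t,x)>c_i(t,x)\}
\end{align}
in a space-time window. The case $m=255$ corresponds to 8-bit images. For $m=1$ only the outline of the waves is recorded. Let $\gamma>0$ and $m$ be fixed. Under the conditions $(F)$ and $(A)$ of Section \ref{sec:Model}, which hold for the FitzHugh--Nagumo kinetics of \cite{PFABS21}, we prove the following.
\begin{enumerate}
	\item {\it Digitization separates diffusion from reaction exactly} (Theorem \ref{thm:Dichotomy}). Two models with the same $\theta$ induce equivalent laws of $Y$, even at infinite resolution. Two models with different $\theta$ induce singular laws on the event that some frame shows two grey values. Thus $\theta$ is the only parameter which is identifiable in finite time.
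	\item {\it For $0<\gamma<1/2$ the optimal rate is $\delta^{2-\gamma}$} (Theorems \ref{thm:Rate} and \ref{thm:Lower}). Here $\delta$ is the pixel size and $\delta^2$ the frame interval. One estimator attains this rate, on the same event, in all models with $\theta$ in the interior of a given compact interval. No estimator is faster on a set of diffusivities of positive measure, even if all other parameters are known.
\end{enumerate}
The rate is the inverse square root of the number of grey value changes between neighbouring grid points. For comparison, $N\approx\delta^{-2}$ exact Fourier modes of the linear equation give the rate $\delta^2$ \cite{HR95}. The first result covers the range $\gamma>1/2$ of the theory in \cite{PFABS21}. The second covers noise close to white noise, which is the working hypothesis of their data analysis. We do not determine the rate for $\gamma\geq1/2$.

Both results use that a field can be changed away from its level sets without changing the movie. In the plane, every dyadic scale of the reaction term has a Girsanov cost of roughly constant order, and the sum diverges. We pay this cost only in a neighbourhood of the level sets, which shrinks with the scale, and the sum becomes finite. The same localization, applied to the derivative of the solution in $\theta$, bounds the Fisher information.

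Estimation of the diffusivity in semilinear equations has been studied for spectral and local measurements in \cite{PS20,PFABS21,ACP23}. Optimal rates for linear equations are found in \cite{ATW24} and, under additive measurement noise, in \cite{PR25}. See \cite{GR23,HT23} for inference on the reaction under small diffusivity or in large time, and \cite{TKU26} for planar linear equations on a grid. All these works use real-valued data, and we know of no earlier identifiability theorem or optimal rate for a digitized SPDE. For one-dimensional diffusions, rounding with a vanishing step is treated in \cite{DJ97,Ros09}.

Three ideas used below have close precedents. Crossing counts approximate local times \cite{Aza90}, and they have been used to estimate the roughness of a Gaussian process \cite{FHW94}. The time-shifted Girsanov method \cite{MS05,MRS22} modifies a drift without changing the solution at a fixed time. In our setting the time slice is replaced by the random level sets of the solution. Finally, our information bound is similar in spirit to the revealment inequality of \cite{SS10}, although it is proved by Gaussian integration by parts.

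Section \ref{sec:Theory} contains the model and the classification of the laws. Estimation on a grid is treated in Section \ref{sec:Grid}, and open questions are collected in Section \ref{sec:Discussion}. The longer Gaussian computations are given in the appendix.

\section{Identifiability from Digitized Movies}\label{sec:Theory}

\subsection{The Model and Basic Properties}\label{sec:Model}

Let $\T=\R^2/\Z^2$, with Fourier basis $(e_k)_{k\in\Z^2}$ and eigenvalues $\lambda_k=4\pi^2|k|^2$ of $-\Delta$. We fix $T,\gamma>0$ and write
\begin{align*}
	s=2\gamma,\qquad Be_k=\lambda_k^{-\gamma}e_k\quad(k\neq0),\qquad Be_0=e_0 .
\end{align*}
Unlike \cite{PFABS21}, we keep the spatial mean and let the noise act on it. In \eqref{eq:SPDE}, $W$ is a cylindrical Wiener process on $L^2(\T)$ with filtration $(\mathcal F_t)$, the constants $\theta,\sigma$ are positive, and $X_0\in C^\infty(\T)$ is deterministic. Set
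\begin{align*}
	S_t=e^{t\theta\Delta},\qquad(\cG f)_t=\int_0^tS_{t-u}f_u\,\dd u,\qquad Z_t=\int_0^tS_{t-u}B\,\dd W_u .
\end{align*}
Let $\cX=C([0,T]\times\T)$ with the supremum norm. For non-integer $r>0$, let $\|f\|_r=\sup_t\|f_t\|_{C^r(\T)}$. We assume:
\begin{itemize}
	\item[$(F)$] The map $F:\cX\to\cX$ is Lipschitz on bounded sets, and $F(f)_t$ depends only on $f|_{[0,t]}$. For each non-integer $r\in(0,s)$, it maps $\|\cdot\|_r$-bounded sets to $\|\cdot\|_r$-bounded sets.
	\item[$(A)$] There is an adapted process $X$ with paths in $\cX$ such that $X=SX_0+\cG F(X)+\sigma Z$.
\end{itemize}
By Gronwall's lemma, $f\mapsto f-\cG F(f)$ is injective on $\cX$. In particular, $X$ is unique.

We fix $m\geq1$ and a window $\cW=(t_0,T)\times\mathcal O$, where $0<t_0<T$ and $\mathcal O\subset(0,1)^2$ is an open axis-parallel square. The thresholds $c_1<\dots<c_m$ are smooth functions on $[0,T]\times\T$. A {\it model} is a tuple $\mm=(\theta,\sigma,F,X_0,(c_i))$ satisfying these assumptions. We write $\PP_\mm$ for the law of the movie \eqref{eq:Movie} on $\{0,\dots,m\}^{\cW}$ with the product $\sigma$-field. In the {\it reference model} $X=Z$, $c_i\equiv i$, this law is denoted by $\QQ_\theta$. The event that a front is visible is
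\begin{align*}
	\cE=\{Y(t,x)\neq Y(t,x')\text{ for some rational }(t,x),(t,x')\in\cW\}.
\end{align*}

\subsubsection{Activator-Inhibitor Models}

The reaction term of \cite{PFABS21} is
\begin{align*}
	F(U)_t&=k_1U_t(u_0-U_t)\big(U_t-a(|U_t|_{L^2})u_0\big)-k_2V_t,\\
	\partial_tV&=D_V\Delta V+\epsilon(bU-V),
\end{align*}
with positive constants, $a\in C^1_b(\R)$ and smooth $V_0$. Condition $(F)$ holds because $C^r$ is an algebra on which the heat semigroup is contractive. For $(A)$, write $U=w+\sigma Z$. The cubic term, multiplied by the sign of $w$, is at most $C(1+\|Z\|_\infty^3)$, and $V$ is affine in $U$. The maximum principle and Gronwall's lemma bound $\|w\|_\infty$, so the local solution is global.

More generally, $(F)$ holds for $F(U)=f(U,V)$ with any number of hidden species $\partial_tV^i=D_i\Delta V^i+g_i(U,V)$, $D_i>0$, if $f$, $g$ and $V_0$ are smooth and $g$ is Lipschitz. This follows from Schauder estimates.

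\subsubsection{The Linear Equation}

For $z=(t,x)$ and $z'=(t',x')$, let $\rho(z,z')=|t-t'|^{1/2}+|x-x'|$, with the distance of the torus. The Fourier expansion of $Z$ gives
\begin{align}\label{eq:Increments}
	\Var(Z(z)-Z(z'))\lesssim\rho^2+\sum_{k\neq0}\lambda_k^{-1-s}\min(1,\lambda_k\rho^2),\qquad\rho=\rho(z,z').
\end{align}
For $s<1$ this is $O(\rho^{2s})$. By Kolmogorov's criterion, $Z$ is $\rho$-H\"older of any order below $s\wedge1$, and $Z\in C([0,T];C^r)$ for $r<s$, see \cite{DPZ14}. The Cameron--Martin space of $Z$ is
\begin{align*}
	\cH=\{\cG f:f\in L^2(0,T;H^s)\},\qquad\|\cG f\|_\cH=\|B^{-1}f\|_{L^2([0,T]\times\T)} .
\end{align*}

\begin{lemma}\label{lem:Shifts} \
\begin{enumerate}
	\item If $k$ is adapted and $k\in\cH$ almost surely, then the law of $Z+k$ is absolutely continuous with respect to that of $Z$.
	\item For linearly independent $\psi_1,\dots,\psi_l\in\cH$, we have $Z=Z^\perp+\sum_i\xi_i\psi_i$, where $\xi$ is a Gaussian vector which is independent of $Z^\perp$ and has a density bounded by $\prod_i\|\psi_i\|_\cH$.
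	\item Let $h\leq1$. If $\psi(0,\cdot)=0$ and $\|\nabla^l(\partial_t-\theta\Delta)\psi\|_{L^2}\leq Ah^{-l}$ for $0\leq l\leq\lceil s\rceil$, then $\|\psi\|_\cH\lesssim Ah^{-s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $k=\cG f$ and switch $f$ off when $\int_0^t|B^{-1}f_u|_{L^2}^2\dd u$ reaches $n$. Girsanov's theorem applies to the modified shift, which equals $k$ with probability tending to one as $n\to\infty$.

(2) Write $\psi_i=\cG f_i$, and obtain $\xi$ by applying the inverse Gram matrix of the $\psi_i$ to $(\int_0^T\langle B^{-1}f_i,\dd W\rangle)_i$. Then $\xi$ is uncorrelated with $Z^\perp$, and its covariance is the inverse Gram matrix. Now use Hadamard's inequality.

(3) Interpolate between $L^2$ and $H^{\lceil s\rceil}$.
\end{proof}

Two kinds of deterministic shifts will be used. The first is a fixed smooth function $\psi^0$ of time alone, with $\psi^0(0)=0$ and $\psi^0(t)=1$ for $t\geq t_0/2$. The second is a {\it bump of radius $h$}, by which we mean a translate of $\phi(t/h^2,x/h)$ supported in positive times. Here $\phi\in C_c^\infty$ is fixed and equals one near the origin. By Lemma \ref{lem:Shifts}, such a bump has norm $O(h^{-s})$.

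Let $M(u)={}_1F_1(-s;1;u)$ be Kummer's function. For $h>0$, $y\in[0,1]$ and $z=(t,x_1,x_2)$, set
\begin{align*}
	z_y=(t+h^2,x_1+hy,x_2),\qquad M_\theta(y)=M\big(-y^2/(4\theta)\big).
\end{align*}
For $u\leq0$ we have $M'(u)=-se^u\,{}_1F_1(1+s;2;-u)<0$. Hence $M_\theta\geq1$, and $M_\theta(1)$ is strictly decreasing in $\theta$.

\begin{lemma}\label{lem:Covariance}
Let $C(z,z')=\E[Z(z)Z(z')]$ and $t,t'\geq t_0/2$.
\begin{enumerate}
	\item Away from $z=z'$, the function $C$ is smooth up to the boundary on each of $\{t\leq t'\}$ and $\{t\geq t'\}$. The variance $C(z,z)$ is a smooth function of $t$ alone.
	\item Let $s<1$. With $a_h=\kappa h^s$ for some $\kappa=\kappa(s,\theta)>0$,
	\begin{align*}
		\Var(Z(z_y)-Z(z))=a_h^2M_\theta(y)+R(t,h^2,hy),
	\end{align*}
	where $R$ is smooth, even in its last argument, and $R(t,0,0)=0$. Moreover, $|\nabla^lC|\lesssim\rho^{2s-l}$ for $l\geq1$, and $|\partial_t\nabla^lC|\lesssim\rho^{2s-l-2}$ for $l\geq0$ and $t\neq t'$.
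	\item Let $s=1$. With $a_h^2=h^2\log(1/h)/(2\pi)$, we have $\Var(Z(z_y)-Z(z))=a_h^2M_\theta(y)+O(h^2)$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix \ref{app:Covariance}.

\subsection{Removing the Reaction Term}

In general, $\cG F(X)$ does not belong to $\cH$. The next lemma splits it into an element of $\cH$ and a part which does not affect the movie. Set $\alpha=(s\wedge1)/2$ and fix a non-integer $r\in(s-\alpha/6,s)$.

\begin{lemma}\label{lem:Splitting}
Consider a model with $\sigma=1$, and let $d=\min_i|X-c_i|$. There are random linear operators $\cR_n:\cX\to\cX$, $n\geq1$, which preserve adaptedness, and a deterministic constant $C$, such that almost surely:
\begin{enumerate}
	\item $\|\cR_nf\|_\infty\leq C4^{-n}\|f\|_\infty$ and $\|\cR_nf\|_r\leq C4^{-n}\|f\|_r$.
	\item $\cG f-\cR_nf\in\cH$ whenever $\|f\|_r<\infty$.
	\item For all large $n$ and all $f\in\cX$, we have $|\cR_nf|\leq C2^{-n}\|f\|_\infty\,d$ pointwise.
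\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $\{d\leq\varepsilon\}$ has small volume. For $t\geq\varepsilon$,
\begin{align*}
	X_t=S_\varepsilon X_{t-\varepsilon}+\int_{t-\varepsilon}^tS_{t-u}F(X)_u\,\dd u+\int_{t-\varepsilon}^tS_{t-u}B\,\dd W_u .
\end{align*}
At each point, the last term is Gaussian with variance at least $\varepsilon$, and it is independent of the first. On $\{\|F(X)\|_\infty\leq A\}$ the second term is bounded by $A\varepsilon$. Hence
\begin{align*}
	\E\big[\mathbf 1\{\|F(X)\|_\infty\leq A\}\operatorname{vol}\{d\leq\varepsilon\}\big]\lesssim(1+A)\sqrt\varepsilon .
\end{align*}
The Borel--Cantelli lemma along dyadic $\varepsilon$ gives, almost surely,
\begin{align}\label{eq:Volume}
	\operatorname{vol}\{d\leq\varepsilon\}=O(\varepsilon^{1/3}).
\end{align}

Let $h=2^{-j}$. Fix a smooth probability density supported in $(0,1)\times\{|x|<1\}$, and let $\varrho_j$ be its parabolic rescaling to $(0,h^2)\times\{|x|<h\}$. Extend $d$ to negative times by its initial value, and define
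\begin{align*}
	\chi_j=\varrho_j*\mathbf 1\{d\leq2h^\alpha\}.
\end{align*}
This field is adapted, takes values in $[0,1]$, and satisfies $|\partial_t^a\nabla^l\chi_j|\lesssim h^{-2a-l}$ with deterministic constants. The field $d$ is $\rho$-H\"older of an order greater than $\alpha$. So for all large $j$,
\begin{align}\label{eq:Cutoff}
	\chi_j=1\text{ on }\{d\leq h^\alpha\},\qquad\chi_j=0\text{ on }\{d>3h^\alpha\}.
\end{align}

Let $(\Pi_j)_{j\geq0}$ be the Littlewood--Paley blocks in space, and $g_j=\Pi_j\cG f$. We use Bernstein's inequalities and the bound $\|S_t\Pi_jv\|_\infty\lesssim e^{-ct4^j}\|\Pi_jv\|_\infty$ for $t\leq T$, see \cite[Chapter 2]{BCD11}. Together with $\partial_tg_j=\theta\Delta g_j+\Pi_jf$, they give
\begin{align}\label{eq:Blocks}
	\|g_j\|_\infty\lesssim h^2\|f\|_\infty,\qquad\|\partial_t^a\nabla^lg_j\|_\infty\lesssim h^{2+r-2a-l}\|f\|_r
\end{align}
for $a\in\{0,1\}$ and $l\geq0$. Define
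\begin{align*}
	\cR_nf=\sum_{j>n}(1-\chi_j)g_j .
\end{align*}
By \eqref{eq:Blocks}, the product rule and interpolation, the $j$th term is $O(h^2\|f\|_\infty)$ in $\|\cdot\|_\infty$ and $O(h^2\|f\|_r)$ in $\|\cdot\|_r$. This proves (1). For large $j$, the $j$th term vanishes unless $d>h^\alpha\geq h$. It is therefore bounded by $Ch\|f\|_\infty d$, which proves (3). Finally,
\begin{align*}
	\cG f-\cR_nf=\sum_{j\leq n}g_j+\sum_{j>n}\chi_jg_j,
\end{align*}
and every term belongs to $\cH$. The function $\nabla^l(\partial_t-\theta\Delta)(\chi_jg_j)$ is $O(h^{r-l})$. By \eqref{eq:Volume} and \eqref{eq:Cutoff}, it is supported in a set of volume $O(h^{\alpha/3})$. Lemma \ref{lem:Shifts} (3) gives $\|\chi_jg_j\|_\cH=O(h^{r-s+\alpha/6})$, which is summable. This proves (2).
\end{proof}

\begin{theorem}\label{thm:Equivalence}
Let $\gamma>0$. For every model $\mm$ with diffusivity $\theta$, the laws $\PP_\mm$ and $\QQ_\theta$ are equivalent.
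\end{theorem}
\begin{proof}
Dividing $X$ and the thresholds by $\sigma$, we may assume $\sigma=1$. Let $X^0=SX_0+Z$, and let $\PP^0$ be the law of its movie for the thresholds of $\mm$.

{\it Step 1: $\PP_\mm\ll\PP^0$.} Apply Lemma \ref{lem:Splitting} to $X$. We have $\|X\|_r<\infty$ almost surely, by $(F)$ and repeated use of the smoothing property of $\cG$. Therefore
\begin{align*}
	X^n:=X-\cR_nF(X)=X^0+(\cG-\cR_n)F(X)
\end{align*}
is an adapted Cameron--Martin shift of $X^0$. If $\PP^0(A)=0$, then by Lemma \ref{lem:Shifts} (1) the movie of $X^n$ is almost surely not in $A$, for every $n$. For large $n$ we have $|X^n-X|\leq d/2$, so $X^n$ and $X$ have the same movie. Hence $\PP_\mm(A)=0$.

{\it Step 2: $\PP^0\ll\PP_\mm$.} Now apply Lemma \ref{lem:Splitting} to $X^0$. For an integer $N>\|X_0\|_{C^r}$, let $X^{0,N}$ be $X^0$ stopped when its $C^r$-norm reaches $N$. The set $\{w\in\cX:\|w\|_r\leq1\}$ is complete for $\|\cdot\|_\infty$. By $(F)$ and Lemma \ref{lem:Splitting} (1), the map
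\begin{align*}
	w\mapsto\cR_nF(X^{0,N}+w)
\end{align*}
is a contraction of this set once $n$ exceeds a deterministic number depending on $N$. Its fixed point $w$ is adapted, as a limit of Picard iterates. Thus $k=(\cG-\cR_n)F(X^{0,N}+w)$ is adapted and belongs to $\cH$. On $\{X^{0,N}=X^0\}$,
\begin{align}\label{eq:Reverse}
	X^0+w=SX_0+\cG F(X^0+w)+(Z-k).
\end{align}

Let $\PP_\mm(A)=0$. Let $A'$ be the set of all $f-SX_0-\cG F(f)$ such that $f\in\cX$ has its movie in $A$. This is a continuous injective image of a Borel set, so it is Borel. By injectivity, $Z\notin A'$ almost surely. By Lemma \ref{lem:Shifts} (1), also $Z-k\notin A'$ almost surely, for all admissible $N$ and $n$. For almost every realization, we can choose $N$ and then $n$ so large that \eqref{eq:Reverse} holds and $|w|\leq d/2$. The movie of $X^0$ then equals that of $X^0+w$, which is not in $A$. Hence $\PP^0(A)=0$.

{\it Step 3: Initial condition and thresholds.} On $\cW$ we have $X^0=Z+\psi^0SX_0$, and $\psi^0SX_0\in\cH$. By the Cameron--Martin theorem we may assume $X_0=0$.

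Let $(c_i')$ be a second family of thresholds. For small $\eta>0$ there is a smooth function $g(z,u)$, strictly increasing and uniformly Lipschitz in $u$, such that
\begin{align*}
	g(z,u)=u-c_i(z)+c_i'(z)\qquad\text{if }|u-c_i(z)|\leq\eta .
\end{align*}
To obtain it, mollify a piecewise linear interpolation in $u$. The movie of $g(\cdot,Z)$ for $(c_i')$ is the movie of $Z$ for $(c_i)$. Let $Z^j=\varrho_j*Z$, with $Z=0$ at negative times, and put
\begin{align*}
	Z'=Z+\psi^0\,\big(g(\cdot,Z^j)-Z^j\big).
\end{align*}
The shift is smooth and adapted, so Lemma \ref{lem:Shifts} (1) applies. Let $j$ be large. At points of $\cW$ where $|Z-c_i|\leq\eta/2$ for some $i$, we have $Z'=g(\cdot,Z)$. At all other points of $\cW$, $g(\cdot,Z)$ has distance at least $\eta/2$ from every $c_i'$, while $|Z'-g(\cdot,Z)|\lesssim\|Z-Z^j\|_\infty$. So for large $j$, the movie of $Z'$ for $(c_i')$ is the movie of $Z$ for $(c_i)$. As in Step 1 this gives absolute continuity, and the reverse relation follows by symmetry.
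\end{proof}

In particular, every almost sure property of the movie of the stochastic heat equation carries over to the nonlinear system. The theorem also holds if $F$ depends on randomness which is independent of $W$, provided that almost every realization satisfies $(F)$ and $(A)$. This follows by conditioning, and it allows for noise in the hidden species.

\subsection{Identifying the Diffusivity}

It remains to compare the reference laws. For $s\leq1$ we count changes of the grey value. For $\delta=2^{-J}$ let
\begin{align*}
	\GG_\delta=(\delta^2\Z\times\delta\Z^2)\cap\cW .
\end{align*}
Fix a finite set $\cY\subset[0,1]$ of rationals containing $0$ and $1$, with common denominator $K$, and put $h=K\delta$. Define
\begin{align}\label{eq:Counts}
	N_y=\sum_z|Y(z_y)-Y(z)|,\qquad y\in\cY .
\end{align}
The sum runs over the $z\in\GG_\delta$ such that $z_y\in\GG_\delta$ for all $y\in\cY$.

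\begin{proposition}\label{prop:LLN}
Let $s\leq1$. There is a random variable $L$, which is $\QQ_\theta$-almost surely positive on $\cE$, such that for all $y\in\cY$
\begin{align*}
	\delta^4a_h^{-1}N_y\rightarrow\sqrt{2M_\theta(y)/\pi}\;L\qquad\text{in }L^2(\QQ_\theta)\text{ as }\delta\to0 .
\end{align*}
\end{proposition}

For $s>1$ the fronts are differentiable curves. We then compare their spatial roughness with their Brownian displacement in time.

\begin{proposition}\label{prop:Fronts}
Let $s>1$. There is a strictly increasing function $\varpi$ on $(0,\infty)$ with the following property. Fix a rational $t\in(t_0,T)$, a level $c\in\{1,\dots,m\}$ and a closed axis-parallel segment $\ell\subset\mathcal O$ with rational endpoints. Let $n$ be the number of sign changes of $Z_t-c$ on $\ell$. Then $\E n<\infty$, and there are statistics $0\leq R_h\leq n$ of the reference movie, not depending on $\theta$, such that
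\begin{align*}
	\E[\Phi(Z)R_h]\rightarrow\varpi(\theta)\,\E[\Phi(Z)n]\qquad\text{as }h\to0
\end{align*}
for every bounded measurable $\Phi$.
\end{proposition}

The proofs are given in Appendices \ref{app:LLN} and \ref{app:Fronts}.

\begin{theorem}\label{thm:Dichotomy}
Fix $\gamma>0$ and $m\geq1$, and let $\mm,\mm'$ be models with diffusivities $\theta,\theta'$.
\begin{enumerate}
	\item If $\theta=\theta'$, then $\PP_\mm$ and $\PP_{\mm'}$ are equivalent.
	\item If $\theta\neq\theta'$, then their restrictions to $\cE$ are nonzero and mutually singular.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:Equivalence} it suffices to prove (2) for $\QQ_\theta$ and $\QQ_{\theta'}$. The values of $Z$ at two points are nondegenerate, so $\QQ_\theta(\cE)>0$.

For $s\leq1$, Proposition \ref{prop:LLN} gives $N_1/N_0\to M_\theta(1)^{1/2}$ in $\QQ_\theta$-probability on $\cE$. This limit is injective in $\theta$.

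For $s>1$, let $\nu=\QQ_\theta\wedge\QQ_{\theta'}$ and suppose $\nu(\cE)>0$. Two rational points of $\mathcal O$ are joined by at most two axis-parallel rational segments. Hence $0<\int n\,\dd\nu<\infty$ for one of the countably many choices of $(t,c,\ell)$. Since $\nu$ has a bounded density with respect to both laws, $\int R_h\,\dd\nu$ converges both to $\varpi(\theta)\int n\,\dd\nu$ and to $\varpi(\theta')\int n\,\dd\nu$. This is a contradiction.
\end{proof}

Consequently, no reaction rate, inhibitor diffusivity, noise intensity or threshold can be estimated consistently by refining the resolution of a movie with a fixed number of grey values. Nor is there a consistent test for the presence of an inhibitor. The restriction to $\cE$ in (2) cannot be dropped, since a constant movie has positive probability in every model.

\section{Diffusivity Estimation on a Pixel Grid}\label{sec:Grid}

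In this section $0<\gamma<1/2$, that is, $0<s<1$. We observe $Y$ on $\GG_\delta$, and $\delta=2^{-J}\to0$. The diffusivity lies in a known compact interval $\Theta\subset(0,\infty)$.

\subsection{Construction of the Estimator}

By Proposition \ref{prop:LLN} and Theorem \ref{thm:Equivalence}, the pilot estimator
\begin{align*}
	\tilde\theta_\delta\in\operatorname*{argmin}_{\vartheta\in\Theta}\big|N_1-M_\vartheta(1)^{1/2}N_0\big|
\end{align*}
is consistent on $\cE$ in every model. However, the counts also react to the unobserved height and slope of the field on coarser scales, and to its displacement between two frames. We cancel these effects by a linear combination over $y$. Set
\begin{align*}
	\beta=\min(s,1-s),\qquad q=10\lceil4/\beta\rceil,
\end{align*}
and let $\mathcal V_\vartheta$ be the span of the functions $y^jM_\vartheta(y)^{n/2}$ with integers $0\leq j\leq q$ and $|n|\leq q$.

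\begin{lemma}\label{lem:Weights}
One can choose $\cY$ and smooth functions $w_y:\Theta\to\R$, $y\in\cY$, such that for all $\vartheta\in\Theta$
\begin{align}\label{eq:Weights}
	\sum_{y}w_y(\vartheta)v(y)=0\quad(v\in\mathcal V_\vartheta),\qquad\sum_yw_y(\vartheta)\,\partial_\vartheta M_\vartheta(y)^{1/2}=1 .
\end{align}
\end{lemma}
\begin{proof}
We claim that $\partial_\vartheta M_\vartheta^{1/2}$ and the functions $y^jM_\vartheta^{n/2}$ are linearly independent on $[0,1]$. Let $u=-y^2/(4\vartheta)$. After division by $M^{1/2}$, a linear relation takes the form
\begin{align*}
	a\,\frac{uM'(u)}{M(u)}=\sum_np_n(y)M(u)^{n/2}
\end{align*}
with $a\in\R$ and finitely many polynomials $p_n$. Continue it analytically, avoiding the zeros of $M$, to large imaginary $y$. There $u\to+\infty$, and by the asymptotic expansion of Kummer's function \cite[Section 13.7]{DLMF},
\begin{align*}
	M(u)\sim\frac{e^uu^{-1-s}}{\Gamma(-s)},\qquad\frac{uM'(u)}{M(u)}=u-(1+s)-\frac{(1+s)^2}{u}+O(u^{-2}).
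\end{align*}
The exponential growth of $M$ forces $p_n=0$ for $n>0$. Then $a\,uM'/M-p_0$ is exponentially small. Because of the term in $1/u$, this gives $a=0$ and $p_0=0$. The remaining $p_n$ vanish one after another, which proves the claim.

By continuity, the functions are independent on some finite set of rationals, and they remain so for nearby $\vartheta$. By compactness, one set $\cY$ works for all of $\Theta$. The linear system \eqref{eq:Weights} then has full row rank, and its solution of least norm is smooth in $\vartheta$.
\end{proof}

Let $\hat\theta_\delta$ be a solution $\vartheta\in\Theta$ of
\begin{align}\label{eq:Estimator}
	\sum_{y\in\cY}w_y(\vartheta)N_y=0
\end{align}
closest to $\tilde\theta_\delta$. If there is none, let $\hat\theta_\delta=\tilde\theta_\delta$. Ties are broken by taking the smallest value. Apart from the data, only $\gamma$ and $\Theta$ enter this definition.

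\begin{proposition}\label{prop:Variance}
Under $\QQ_\theta$,
\begin{align*}
	\E\bigg[\Big(\delta^4a_h^{-1}\sum_yw_y(\theta)N_y\Big)^2\bigg]\lesssim\delta^{4-s}.
\end{align*}
\end{proposition}
The proof is given in Appendix \ref{app:Variance}.

\begin{theorem}\label{thm:Rate}
Let $0<\gamma<1/2$. For every model $\mm$ whose diffusivity $\theta$ lies in the interior of $\Theta$,
\begin{align*}
	\lim_{A\to\infty}\limsup_{\delta\to0}\PP_\mm\big(\cE\cap\{|\hat\theta_\delta-\theta|>A\delta^{2-\gamma}\}\big)=0 .
\end{align*}
\end{theorem}
\begin{proof}
Boundedness in probability is inherited by absolutely continuous measures. By Theorem \ref{thm:Equivalence}, we may thus work under $\QQ_\theta$. By Proposition \ref{prop:LLN}, the function $\Lambda_\delta(\vartheta)=\delta^4a_h^{-1}\sum_yw_y(\vartheta)N_y$ converges in probability in $C^1(\Theta)$ to $\sqrt{2/\pi}\,L\Lambda$, where
\begin{align*}
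	\Lambda(\vartheta)=\sum_yw_y(\vartheta)M_\theta(y)^{1/2}.
\end{align*}
The identity $\sum_yw_y(\vartheta)M_\vartheta(y)^{1/2}=0$ and its derivative give $\Lambda(\theta)=0$ and $\Lambda'(\theta)=-1$. Recall that $L>0$ on $\cE$. On this event, up to probability $o(1)$, the function $\Lambda_\delta$ therefore has exactly one zero in a fixed small neighbourhood of $\theta$, and $|\Lambda_\delta'|\geq L/2$ there. Since the pilot is consistent, this zero is $\hat\theta_\delta$. Hence $|\hat\theta_\delta-\theta|\leq2|\Lambda_\delta(\theta)|/L$, and the claim follows from Proposition \ref{prop:Variance}.
\end{proof}

\subsection{Optimality of the Rate}

The likelihood of a digitized movie is a Gaussian integral over a box in dimension of order $\delta^{-4}$. We bound its derivative without evaluating it.

\begin{theorem}\label{thm:Lower}
Let $0<\gamma<1/2$.
\begin{enumerate}
	\item The Fisher information about $\theta$ in $Y|_{\GG_\delta}$ under $\QQ_\theta$ is at most $Cm\delta^{2\gamma-4}$, where $C$ does not depend on $m$, $\delta$ or $\theta\in\Theta$.
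	\item For fixed $m$ there is $\eta>0$ with the following property. Let $\check\theta_\delta$ be any estimators based on $Y|_{\GG_\delta}$. Then for Lebesgue-almost every $\theta\in\Theta$ and every model $\mm$ with diffusivity $\theta$,
	\begin{align*}
		\limsup_{\delta\to0}\PP_\mm\big(\cE\cap\{|\check\theta_\delta-\theta|>\eta\delta^{2-\gamma}\}\big)>0 .
	\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
The grids are nested, so we may assume that $\delta$ is small. We consider $Z$ on $[0,T+1]$, with the same $W$ for all $\theta$. Its mean square derivative in $\theta$ is
\begin{align*}
	\dot Z_t=\int_0^t(t-u)\Delta S_{t-u}B\,\dd W_u .
\end{align*}
It does not involve the zero mode, and its Fourier expansion shows that it satisfies \eqref{eq:Increments}. We write $\partial_\psi$ for the Malliavin derivative in direction $\psi\in\cH$. Then $\partial_\psi Z=\psi$ and $\partial_\psi\dot Z=\cG\Delta\psi$.

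{\it Step 1: Expansion in bumps.} For $j_0\leq j\leq J$ let $h=2^{-j}$. Take a smooth partition of unity $(\phi_{j,v})_v$ indexed by $h^2\Z\times(h\Z^2/\Z^2)$, made of parabolic rescalings of one compactly supported function, with $\phi_{j,v}(v')=\mathbf 1\{v=v'\}$ on this lattice. The constant $j_0$ is chosen so large that all supports meeting $\cW$ lie in $\{t_0/2<t<T+1\}$.

The interpolants $I_jf=\sum_vf(v)\phi_{j,v}$ satisfy $I_Jf=f$ on $\GG_\delta$, and
\begin{align*}
	I_jf-I_{j-1}f=\sum_{v,v'}\big(f(v)-f(v')\big)\phi_{j,v}\phi_{j-1,v'} .
\end{align*}
Keeping only the terms which do not vanish on $\GG_\delta$, we obtain
\begin{align}\label{eq:Expansion}
	\dot Z=\sum_{j=j_0}^J\sum_{a\in A_j}\ell_a(\dot Z)\psi_a\qquad\text{on }\GG_\delta .
\end{align}
Here $\ell_a$ is an evaluation for $j=j_0$, and otherwise an increment over a distance $O(h)$. We have $|A_j|\lesssim h^{-4}$, and the supports of the $\psi_a$, $a\in A_j$, have bounded overlap. By Lemma \ref{lem:Shifts} (3),
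\begin{align}\label{eq:Bessel}
	\Big\|\sum_{a\in A_j}g_a\psi_a\Big\|_\cH^2\lesssim h^{-2s}\sum_{a\in A_j}g_a^2
\end{align}
for all real $g_a$. If $z_b$ is a point in the support of $\psi_b$, $b\in A_j$, then
\begin{align}\label{eq:Decay}
	|\cG\Delta\psi_b(z)|\lesssim\big(1+\rho(z,z_b)/h\big)^{-4}.
\end{align}
Indeed, the left-hand side is at most $Ch^2\|\Delta\psi_b\|_\infty\lesssim1$. Far from $z_b$, use $\|\psi_b\|_{L^1}\lesssim h^4$ and the bound $C\rho^{-4}$ for the Laplacian of the heat kernel.

{\it Step 2: Localization.} For $a\in A_j$ define
\begin{align*}
	d_a&=\min\{|Z(z)-i|:z\in\GG_\delta,\ \psi_a(z)\neq0,\ 1\leq i\leq m\},\\
	\chi_a&=\min\big(1,(2-h^{-s}d_a)_+\big),\qquad g_a=\chi_a\ell_a(\dot Z).
\end{align*}
Let $\Phi:\R^{\GG_\delta}\to\R$ depend only on the grey values. Let $\Phi_\varepsilon$ be its convolution with a smooth density supported in $[-\varepsilon,\varepsilon]^{\GG_\delta}$, where $\varepsilon\leq\delta^s$. The partial derivative of $\Phi_\varepsilon$ in the coordinate $z$ vanishes unless this coordinate is within $\varepsilon$ of a threshold. In that case $\chi_a=1$ for all $a$ with $\psi_a(z)\neq0$. By the chain rule, \eqref{eq:Expansion} and Gaussian integration by parts,
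\begin{align}\label{eq:Score}
	\partial_\theta\E[\Phi_\varepsilon(Z)]=\sum_j\sum_{a\in A_j}\E[g_a\partial_{\psi_a}\Phi_\varepsilon(Z)]=\E\Big[\Phi_\varepsilon(Z)\sum_j\Xi_j\Big],
\end{align}
where $\Xi_j$ is the Skorokhod integral of $\sum_{a\in A_j}g_a\psi_a$.

The Gaussian vector $Z|_{\GG_\delta}$ is nondegenerate, because the functions $\phi_{J,v}\in\cH$ shift its coordinates separately. Its covariance is smooth in $\theta$. We may therefore let $\varepsilon\to0$, and the outer terms of \eqref{eq:Score} agree for $\Phi$ as well. Thus the score of the movie is $\E[\sum_j\Xi_j\,|\,Y|_{\GG_\delta}]$.

{\it Step 3: The size of $\Xi_j$.} By \cite[Proposition 1.3.1]{Nua06}, \eqref{eq:Bessel} and the Cauchy--Schwarz inequality, with sums over $A_j$,
\begin{align}\label{eq:Skorokhod}
\begin{aligned}
	\E\Xi_j^2&=\E\Big\|\sum_ag_a\psi_a\Big\|_\cH^2+\sum_{a,b}\E[\partial_{\psi_b}g_a\,\partial_{\psi_a}g_b]\\
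	&\lesssim\sum_a\E\Big[h^{-2s}g_a^2+\sum_b(\partial_{\psi_b}g_a)^2\Big].
\end{aligned}
\end{align}
We have $|\partial_{\psi_b}\chi_a|\leq h^{-s}\mathbf 1\{d_a\leq2h^s\}$, and for each $a$ this derivative vanishes for all but a bounded number of $b$. By \eqref{eq:Decay}, $\sum_b\ell_a(\cG\Delta\psi_b)^2\lesssim1$. So the term with index $a$ in \eqref{eq:Skorokhod} is at most a constant times
\begin{align}\label{eq:Active}
	\E\big[\mathbf 1\{d_a\leq2h^s\}\big(1+h^{-2s}\ell_a(\dot Z)^2\big)\big].
\end{align}

Write $Z=Z^\perp+\xi\psi^0$. Neither $\dot Z$ nor the oscillation $o_a$ of $Z$ on the support of $\psi_a$ depends on $\xi$. Given $Z^\perp$, the event $\{d_a\leq2h^s\}$ confines $\xi$ to $m$ intervals of length $4h^s+o_a$. By \eqref{eq:Increments} and Dudley's entropy bound, $h^{-s}o_a$ and $h^{-s}\ell_a(\dot Z)$ have bounded moments of all orders. Hence \eqref{eq:Active} is $O(mh^s)$, and $\E\Xi_j^2\lesssim mh^{s-4}$. All constants are uniform in $\theta\in\Theta$. Summing the $L^2$-norms over $j\leq J$ proves (1).

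{\it Step 4: Proof of (2).} Let $\cE_0\subset\cE$ be the event that the grey values differ at two fixed points in one frame of some fixed grid. Then $p=\min_{\theta\in\Theta}\QQ_\theta(\cE_0)>0$. Put $r_\delta=\eta\delta^{2-\gamma}$ and
\begin{align*}
	b_\delta(\theta)=\QQ_\theta\big(\cE_0\cap\{|\check\theta_\delta-\theta|>r_\delta\}\big).
\end{align*}
By (1), the laws of $Y|_{\GG_\delta}$ at $\theta$ and $\theta+3r_\delta$ have total variation distance at most $3\eta\sqrt{Cm}$. Choose $\eta$ such that this is at most $p/2$. No estimate is within $r_\delta$ of both parameters. So for small $\delta$,
\begin{align*}
	b_\delta(\theta)+b_\delta(\theta+3r_\delta)\geq p/2
\end{align*}
whenever both parameters lie in $\Theta$.

Let $\Theta_0=\{\theta\in\Theta:b_\delta(\theta)\to0\}$, and integrate this inequality over $\Theta_0\cap(\Theta_0-3r_\delta)$. The left-hand side tends to zero by dominated convergence. The right-hand side tends to $p|\Theta_0|/2$ by continuity of translations in $L^1$. Thus $|\Theta_0|=0$. For $\theta\notin\Theta_0$, the claim follows from $\QQ_\theta\ll\PP_\mm$.
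\end{proof}

Part (1) also shows that, in the reference model, the number of grey values must grow at least like $\delta^{-2\gamma}$ if the information is to be of the order $\delta^{-4}$ of the number of grid points.

\section{Discussion and Further Research}\label{sec:Discussion}

For digitized movies in the plane, robustness with respect to the reaction term is automatic. By Theorem \ref{thm:Equivalence}, any estimator which converges at some rate for the stochastic heat equation converges at that rate in every model of our class. The price is that the reaction cannot be identified in finite time. Consistent inference on it requires another asymptotic regime, such as long observation times or an increasing number of grey values.

Several questions remain open. For $\gamma\geq1/2$ we have proved identifiability, but no rate. For $\gamma<1/2$ we have no limit distribution and no efficiency bound. The weights in \eqref{eq:Weights} are designed for the proof, and we make no claim about the resulting constants at realistic resolutions.

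We have also assumed that $\gamma$ is known and that there is no measurement noise. Noise added before the digitization makes the data depend on the field away from its level sets, so it needs a different analysis. Finally, the series in Lemma \ref{lem:Splitting} is not controlled by our estimates in three dimensions. It would be interesting to know which features of the reaction are determined by a level surface in that case.

\appendix

\section{Additional Proofs}

\subsection{Proof of Lemma \ref{lem:Covariance}}\label{app:Covariance}

Let $p_\tau$ and $p^\T_\tau$ be the kernels of $e^{\tau\Delta}$ on $\R^2$ and $\T$, and put
\begin{align*}
	G(\tau,x)=\sum_{k\neq0}\lambda_k^{-1-s}e^{-\lambda_k\tau}e_k(x)=\frac1{\Gamma(1+s)}\int_0^\infty u^s\big(p^\T_{u+\tau}(x)-1\big)\dd u .
\end{align*}
Then
\begin{align}\label{eq:Cov}
	C(z,z')=t\wedge t'+\frac{G(\theta|t-t'|,x-x')-G(\theta(t+t'),x-x')}{2\theta}.
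\end{align}
The integral shows that $G$ is smooth on $\{\tau\geq0\}$ except at $(0,0)$. This proves (1).

For $s<1$, let
\begin{align*}
	H(\tau,x)=\frac1{\Gamma(1+s)}\int_0^\infty u^s\big(p_u(0)-p_{u+\tau}(x)\big)\dd u .
\end{align*}
Split both integrals at $u=1$ and write $p^\T$ as a sum of translates of $p$. The singular parts cancel, so $G+H$ is smooth on $\{\tau\geq0\}\times(-1,1)^2$. It is also even in $x$. By scaling, $H(0,x)$ is a positive multiple of $|x|^{2s}$, and $H(\tau,\cdot)=p_\tau*H(0,\cdot)$. The formula for the moments of the Rice distribution reads
\begin{align*}
	(p_\tau*|\cdot|^{2s})(x)=\Gamma(1+s)(4\tau)^sM\big(-|x|^2/(4\tau)\big).
\end{align*}
With \eqref{eq:Cov}, this gives the variance in (2).

The function $H$ is smooth away from the origin and parabolically homogeneous of degree $2s$, so it satisfies the stated derivative bounds. The other terms in \eqref{eq:Cov} have bounded derivatives, and by evenness their spatial gradient is $O(|x-x'|)$. They satisfy the bounds as well, because $s<1$.

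For $s=1$, the variance in (3) equals
\begin{align*}
	\frac1\theta\sum_{k\neq0}\lambda_k^{-2}\big(1-e^{-\theta\lambda_kh^2}\cos(2\pi k_1hy)\big)+O(h^2).
\end{align*}
The modes $|k|>1/h$ contribute $O(h^2)$. By Taylor expansion and the symmetry $k_1\leftrightarrow k_2$, the others contribute
\begin{align*}
	h^2\Big(1+\frac{y^2}{4\theta}\Big)\sum_{0<|k|\leq1/h}\lambda_k^{-1}+O(h^2).
\end{align*}
Since $M(u)=1-u$ for $s=1$, this proves (3). \qed

\subsection{Proof of Proposition \ref{prop:LLN}}\label{app:LLN}

Almost surely, $|Y(z_y)-Y(z)|$ is the sum over the levels $c\in\{1,\dots,m\}$ of
\begin{align*}
	I_y(z)=\mathbf 1\{(Z(z)-c)(Z(z_y)-c)<0\}.
\end{align*}
We treat one level and add the limits. Let $D_y(z)=(Z(z_y)-Z(z))/a_h$. Then $I_y(z)=1$ means that $Z(z)$ lies between $c$ and $c-a_hD_y(z)$.

{\it Step 1: Moment bounds.} A shift by $\psi^0$ does not change $D_y(z)$. So Lemma \ref{lem:Shifts} (2) gives
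\begin{align}\label{eq:OnePoint}
	\E[I_y(z)(1+|D_y(z)|)^l]\lesssim a_h\qquad\text{for each }l\geq0 .
\end{align}
Let $I=I_y(z)$ and $D=D_y(z)$. Let $I'$ and $D'$ be the corresponding variables for $z'$, $y'$ and $h'\leq h$. Suppose that $\rho=\rho(z,z')\geq K_0h$ for a large constant $K_0$. Then there is a bump of radius comparable to $\rho$ which equals one at $z,z_y$ and zero at $z',z'_{y'}$. Apply Lemma \ref{lem:Shifts} (2) to this bump and $\psi^0$. Given $Z^\perp$, the event $\{II'=1\}$ confines $\xi$ to a parallelogram of area $a_ha_{h'}|DD'|$. Hence
\begin{align}\label{eq:TwoPoint}
	\E[II']\lesssim a_ha_{h'}\rho^{-s}.
\end{align}

{\it Step 2: Convergence.} Let $\rho$ be bounded away from zero. By Lemma \ref{lem:Covariance}, the covariances of $D$ with $Z(z)$, $Z(z')$ and $D'$ are $O(a_h)$, $O(h/a_h)$ and $O(hh'/(a_ha_{h'}))$, respectively. For the last bound, note that $C(z_y,\cdot)-C(z,\cdot)$ has spatial gradient $O(h)$ near $z'$ and is Lipschitz in time. All three tend to zero, and the same holds for $D'$. If $p$ is the density of $(Z(z),Z(z'),D,D')$, then
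\begin{align*}
	\frac{\E[II']}{a_ha_{h'}}=\int_{[0,1]^2}\int_{\R^2}|bb'|\,p(c-a_hub,c-a_{h'}u'b',b,b')\,\dd b\,\dd b'\dd u\,\dd u' .
\end{align*}
As $h,h'\to0$, this converges uniformly to $\frac2\pi\sqrt{M_\theta(y)M_\theta(y')}\,p_{z,z'}(c,c)$, where $p_{z,z'}$ is the density of $(Z(z),Z(z'))$.

Now put $L_{y,\delta}=\delta^4a_h^{-1}(2M_\theta(y)/\pi)^{-1/2}\sum_zI_y(z)$. By \eqref{eq:OnePoint} and \eqref{eq:TwoPoint}, the pairs with $\rho\leq\rho_0$ contribute $O(h^4/a_h+\rho_0^{4-s})$ to $\E[L_{y,\delta}L_{y',\delta'}]$. Therefore
\begin{align*}
	\lim_{\delta,\delta'\to0}\E[L_{y,\delta}L_{y',\delta'}]=\int_\cW\int_\cW p_{z,z'}(c,c)\,\dd z\,\dd z'<\infty
\end{align*}
for all $y,y'$. It follows that $L_{y,\delta}$ converges in $L^2$ to a limit $L\geq0$ which does not depend on $y$.

{\it Step 3: Positivity.} Let $n_t=\delta^2a_h^{-1}\sum_xI_0(t,x)$ be the contribution of one frame. By \eqref{eq:OnePoint}, \eqref{eq:TwoPoint} and $s<2$, we have $\E n_t^2\lesssim1$. Fix $\tau<t_0/2$. The variables $n_t-\E[n_t|\mathcal F_{t-\tau}]$ are orthogonal for times more than $\tau+h^2$ apart. Thus
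\begin{align}\label{eq:Orthogonal}
	\E\bigg[\Big(\delta^2\sum_t\big(n_t-\E[n_t|\mathcal F_{t-\tau}]\big)\Big)^2\bigg]\lesssim\tau+h^2 .
\end{align}
Let $Z^\tau_t=S_\tau Z_{t-\tau}$ and $v_\tau=\Var Z(\tau,x)$. Given $\mathcal F_{t-\tau}$, the pair $(Z(z),D_0(z))$ is Gaussian. As $h\to0$, its mean tends to $(Z^\tau(z),0)$ and its covariance to $\operatorname{diag}(v_\tau,1)$, uniformly in $z$. This holds because $(S_{h^2}-1)Z_t^\tau=O(h^2\|Z\|_\infty)$ for fixed $\tau$. Let $\varphi_\tau$ be the $\mathcal N(0,v_\tau)$ density. Fatou's lemma in \eqref{eq:Orthogonal} gives
\begin{align}\label{eq:Ltau}
	\E[(L-L_\tau)^2]\lesssim\tau,\qquad L_\tau=\int_\cW\varphi_\tau(Z^\tau(z)-c)\,\dd z .
\end{align}

Suppose that $Z(t,x)<c<Z(t,x')$ for two points of $\cW$. As $\tau\to0$, we have $Z^\tau\to Z$ uniformly on $\cW$ and $v_\tau\to0$. So for small $\tau$, the integral of $\varphi_\tau(Z^\tau-c)|\nabla Z^\tau|$ along the segment from $x$ to $x'$ is at least $1/2$. The same holds for all space-time translates of this segment in a neighbourhood which does not depend on $\tau$. Moreover, $|\nabla Z^\tau|\lesssim\tau^{(\alpha-1)/2}\|Z\|_\alpha$. Integrating over the translates, we find that $L_\tau$ is at least a positive random multiple of $\tau^{(1-\alpha)/2}$. Hence $L_\tau/\sqrt\tau\to\infty$. By \eqref{eq:Ltau} and Fatou's lemma, this has probability zero on $\{L=0\}$. On $\cE$ such points exist almost surely for some level $c$, which completes the proof. \qed

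\subsection{Proof of Proposition \ref{prop:Fronts}}\label{app:Fronts}

By symmetry we may assume that $\ell$ is parallel to the second axis. Since $s>1$, both $Z$ and $\nabla Z$ are continuous in $(t,x)$.

{\it Step 1: The statistic.} Let $x\in\ell$ and $b=\partial_2Z(t,x)\neq0$. Near $(t,x)$, the level set through this point is a graph:
\begin{align*}
	Z\big(t+\tau,x_1+u,x_2+g(\tau,u)\big)=Z(t,x),\qquad g(0,0)=0 .
\end{align*}
Put $v=(1,\partial_ug(0,0))$, $l=\lfloor s\rfloor+1$ and $\mu_i=(-1)^i\binom li$. Define
\begin{align*}
	\phi_h(x)=\mathbf 1\bigg\{h^{-s}\Big|\sum_{i=0}^l\mu_ig(0,ih)\Big|\leq|v|^s\,h^{-1}|g(h^2,0)|\bigg\}.
\end{align*}
To make sense of this for all $h$, take for $g(\tau,u)$ the value of least modulus at which the vertical line meets the boundary of the closure of $\{Z>Z(t,x)\}$ in $\cW$. Take zero if there is no unique such value. For small $h$ this agrees with the implicit function.

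Write $Z=Z^\perp+\xi\psi^0$, and let $\varphi$ be the density of $\xi$. The variable $\phi_h(x)$ does not depend on $\xi$. The critical values of $Z^\perp_t|_\ell$ form a null set. So almost surely, the zeros of $Z_t-c$ on $\ell$ are interior and simple, and their number is $n$. Let $R_h$ be the sum of $\phi_h(x)$ over these zeros. It is a function of the movie at rational points, since these determine the closure of $\{Z>c\}$ in $\cW$.

Integrate first over $\xi$ and use the area formula. With $\xi_x=c-Z^\perp(t,x)$,
\begin{align*}
	\E[\Phi(Z)R_h]=\int_\ell\E\big[\Phi(Z^\perp+\xi_x\psi^0)\,\varphi(\xi_x)\,|\partial_2Z(t,x)|\,\phi_h(x)\big]\dd x .
\end{align*}
The same formula holds for $n$ with $1$ in place of $\phi_h$, so $\E n<\infty$. By dominated convergence, it suffices to show for fixed $x$ and every integrable random variable $\Psi$ that
\begin{align}\label{eq:Mixing}
	\E[\Psi\phi_h(x)]\rightarrow\varpi(\theta)\E\Psi .
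\end{align}
For fixed $x$ we have $b\neq0$ almost surely.

{\it Step 2: Displacement in time.} By the mean value theorem,
\begin{align*}
	(b+o(1))\,g(h^2,0)=Z(t,x)-Z(t+h^2,x).
\end{align*}
Since $Z_t\in C^1$, we have $(S_{h^2}-1)Z_t=o(h)$. Hence
\begin{align}\label{eq:Time}
	\frac{g(h^2,0)}h=-\frac{\zeta'_h}b+o_\PP(1),\qquad\zeta_h'=\frac1h\int_t^{t+h^2}S_{t+h^2-u}B\,\dd W_u(x).
\end{align}
The variable $\zeta_h'$ is Gaussian and independent of $\mathcal F_t$. Its variance tends to $\kappa_1=1+\sum_{k\neq0}\lambda_k^{-s}<\infty$.

{\it Step 3: Roughness in space.} Let $P_h$ be the Taylor polynomial of degree $l-1$ at $x$ of the projection of $Z_t$ onto the modes $|k|\leq1/h$. We write it as a function of the displacement from $x$. Its coefficients have variance $O(\log(1/h))$, because $l-1\leq s$. Define the field $Q_h$ by
\begin{align*}
	Z(t,x+hw)=P_h(hw)+h^sQ_h(w).
\end{align*}
Then $\E Q_h(0)^2\lesssim1$. Since $1<s<l$, we have for bounded $w\neq w'$
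\begin{align*}
	\frac{\E|Q_h(w)-Q_h(w')|^2}{|w-w'|^2}\lesssim h^{-2s}\sum_{k\neq0}|k|^{-2-2s}\min\big((h|k|)^{2l},(h|k|)^2\big)\lesssim1 .
\end{align*}
So the Gaussian fields $Q_h$ are tight for locally uniform convergence. Also $\nabla P_h(hw)\to\nabla Z(t,x)$ in probability, locally uniformly in $w$.

With probability tending to one, the equation $P_h(u,\tilde g(u))=Z(t,x)$ therefore has a smooth solution $\tilde g=O_\PP(h)$ on $[0,lh]$. By implicit differentiation, $\tilde g^{(l)}$ is bounded in probability by a power of $\log(1/h)$. As $l>s$, it follows that $\sum_i\mu_i\tilde g(ih)=o_\PP(h^s)$. Subtracting the equations for $g$ and $\tilde g$ gives
\begin{align*}
	(b+o_\PP(1))\big(g(0,ih)-\tilde g(ih)\big)=-h^sQ_h\big(i,g(0,ih)/h\big).
\end{align*}
The argument of $Q_h$ tends to $iv$. By tightness,
\begin{align}\label{eq:Space}
	h^{-s}\sum_i\mu_ig(0,ih)=-\frac{\zeta_h(v)}b+o_\PP(1),\qquad\zeta_h(w)=\sum_i\mu_iQ_h(iw).
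\end{align}
The $l$th difference annihilates $P_h$, so $\zeta_h(w)=h^{-s}\sum_i\mu_iZ(t,x+ihw)$. For fixed $w$, its variance is a Riemann sum with limit
\begin{align*}
	\frac1{2\theta}\int_{\R^2}(2\pi|k|)^{-2-2s}\,|2\sin(\pi k\cdot w)|^{2l}\,\dd k=\frac{\kappa_2|w|^{2s}}\theta,
\end{align*}
where $\kappa_2>0$ depends only on $s$.

{\it Step 4: Conclusion.} For fixed $w$, the Gaussian variables $\zeta_h(w)$ and $\zeta_h'$ are independent. Their covariances with a Wiener integral involving finitely many modes tend to zero, and by density this holds for every Wiener integral. So they converge in law, jointly with $W$, to a limit which is independent of $W$. By tightness of the fields $\zeta_h$ and approximation of $v$ by finitely valued variables, we may insert $w=v$. Now \eqref{eq:Time} and \eqref{eq:Space} give \eqref{eq:Mixing} with
\begin{align*}
	\varpi(\theta)=\PP\big(\sqrt{\kappa_2/\theta}\,|N|\leq\sqrt{\kappa_1}\,|N'|\big)=\frac2\pi\arctan\sqrt{\kappa_1\theta/\kappa_2},
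\end{align*}
where $N,N'$ are independent standard normal variables. \qed

\subsection{Proof of Proposition \ref{prop:Variance}}\label{app:Variance}

We use the notation of Appendix \ref{app:LLN}. By the triangle inequality it suffices to treat one level $c$. Put $\Upsilon(z)=\sum_yw_y(\theta)I_y(z)$. We will show that there is $\varepsilon_0>0$ such that for all $y'\in\cY$,
\begin{align}\label{eq:Key}
	|\E[\Upsilon(z)I_{y'}(z')]|\lesssim h^s\varepsilon^{4+s}\qquad\text{if }\varepsilon:=h/\rho(z,z')\leq\varepsilon_0 .
\end{align}
For fixed $z$, the sum of $\varepsilon^{4+s}$ over these $z'\in\GG_\delta$ is bounded, since a $\rho$-ball of radius $Rh$ contains $O(R^4)$ grid points. There is a bounded number of other $z'$, and each contributes $O(h^s)$ by \eqref{eq:OnePoint}. Thus $\E(\sum_z\Upsilon(z))^2\lesssim\delta^{s-4}$. Multiplying by $\delta^8a_h^{-2}$ proves the proposition.

{\it Step 1: Conditioning.} Write $\rho=\rho(z,z')$, $D_y=D_y(z)$, $\eta=a_h/\rho^s=\kappa\varepsilon^s$, and
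\begin{align*}
	A=\rho^{-s}(Z(z)-Z(z')),\qquad V=\big(Z(z'),D_{y'}(z')\big).
\end{align*}
The covariance matrix of $(A,V)$ is bounded. For small $\varepsilon_0$ it is also uniformly positive definite. Indeed, its three coordinates are shifted separately, by one unit each, by the following functions of bounded $\cH$-norm: $\rho^s$ times a bump of radius comparable to $\rho$ at $z$; the function $\psi^0$; and $a_h$ times a bump of radius comparable to $h$ at $z'_{y'}$. By the Cauchy--Schwarz inequality, a linear functional of $Z$ which is shifted by $u$ under $\psi$ has variance at least $u^2/\|\psi\|_\cH^2$.

Call a function of $y\in[0,1]$ {\it flat} if, up to an error $O(\varepsilon^4)$, it is a polynomial of degree at most $10$ with coefficients $O(\varepsilon^\beta)$. Lemma \ref{lem:Covariance} (2) and $h\lesssim\varepsilon$ give, for $j\geq0$,
\begin{align*}
	|\partial_y^j(\Var D_y-M_\theta(y))|&\lesssim\varepsilon^{(j\vee2)-2s},\\
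	|\partial_y^j\Cov(D_y,V_1)|&\lesssim\rho^s\varepsilon^{(j\vee1)-s},\\
	|\partial_y^j\Cov(D_y,V_2)|&\lesssim\varepsilon^{(j\vee1)+1-2s}.
\end{align*}
In the last line for $j=0$, each time step contributes $O(h^2\rho^{2s-2})$ to the double increment of $C$, and so does the remaining mixed spatial difference. By Taylor's formula, these three functions are flat, with polynomials of degree at most $5$. The same holds for $\rho^{-s}\Cov(D_y,V_1)$. Furthermore,
\begin{align*}
	\Cov(D_y,A)=-\frac\eta2\Var D_y+\frac{C(z_y,z_y)-C(z,z)}{2a_h\rho^s}-\rho^{-s}\Cov(D_y,V_1).
\end{align*}
The middle term is $O(\varepsilon^s)$ and does not depend on $y$.

Let $\bar A=\rho^{-s}(Z(z)-c)=A+\rho^{-s}(V_1-c)$. By the Gaussian conditioning formulas, given $V$ the pair $(\bar A,D_y)$ is Gaussian with mean $(\mu_0,\mu(y))$ and covariance matrix
\begin{align*}
	\begin{pmatrix}\Sigma&\varkappa(y)\\\varkappa(y)&v(y)\end{pmatrix}.
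\end{align*}
Here $\mu_0$ and $\Sigma$ do not depend on $y$, and $\Sigma$ is bounded above and away from zero. Moreover,
\begin{align}\label{eq:Parameters}
	\mu=f_1V_1+f_2V_2,\qquad\varkappa=-\frac\eta2M_\theta+f_3,\qquad v=M_\theta+f_4
\end{align}
with deterministic flat functions $f_1,\dots,f_4$.

{\it Step 2: Expansion.} Let $p$ be the Gaussian density with mean $(\mu_0,\mu)$ and covariance entries $\Sigma,\varkappa,v$, and define
\begin{align*}
	\Psi(\eta,\mu,\varkappa,v)=\int_0^1\int_\R|b|\,p(-\eta ub,b)\,\dd b\,\dd u .
\end{align*}
The event $\{I_y(z)=1\}$ means that $\bar A$ lies between $0$ and $-\eta D_y$. Therefore
\begin{align*}
	\E[I_y(z)|V]=\eta\,\Psi(\eta,\mu(y),\varkappa(y),v(y)).
\end{align*}
For covariance matrices in a compact set of positive definite matrices, every derivative of $p(a,b)$ in its arguments and parameters is bounded by $Ce^{-(b-\mu)^2/C}$. So every derivative of $\Psi$ is bounded by a constant times a power of $1+|\mu|$, uniformly in $\mu_0$.

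Expand $\Psi$ around $(0,0,0,M_\theta(y))$, with a remainder of order $\lceil4/\beta\rceil$. By \eqref{eq:Parameters}, the remainder is $O(\varepsilon^4(1+|V|)^C)$. To find the coefficients, rescale the second coordinate by $\lambda>0$. This gives
\begin{align*}
	\Psi(\eta/\lambda,\lambda\mu,\lambda\varkappa,\lambda^2v)=\lambda\Psi(\eta,\mu,\varkappa,v).
\end{align*}
Hence the derivative $\partial_\eta^{i_1}\partial_\mu^{i_2}\partial_\varkappa^{i_3}\partial_v^{i_4}\Psi(0,0,0,v)$ equals $v^{(1+i_1-i_2-i_3-2i_4)/2}$ times a bounded number which depends only on $\mu_0$ and $\Sigma$.

Now insert \eqref{eq:Parameters} into the Taylor polynomial and replace the flat functions by their polynomials. This causes another error $O(\varepsilon^4(1+|V|)^C)$. What remains is a linear combination of the functions $y^jM_\theta(y)^{n/2}$ with $j,|n|\leq q$, with coefficients that do not depend on $y$. It lies in $\mathcal V_\theta$, so the weights annihilate it. We obtain
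\begin{align*}
	|\E[\Upsilon(z)|V]|\lesssim\varepsilon^{4+s}(1+|V|)^C .
\end{align*}
Finally, $I_{y'}(z')$ is a function of $V$, and $|V_1-c|\leq a_h|V_2|$ where it equals one. Thus \eqref{eq:OnePoint} gives \eqref{eq:Key}. \qed

\end{document}
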